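\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{note}{Note}[section]

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the inversion principle}\\[1ex]
{\LARGE\bf for products of moments and cumulants}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Let $n$ units be drawn without replacement from a population of $N$,
and let $T$ be a product of moments or cumulants.
Withers and Nadarajah (2014) showed that interchanging $n$ and $N$ in the formula for the
expected sample value of $T$ gives an unbiased estimate of its population value.
We prove this without the theory of symmetric functions.
The mean of $T$ over samples of size $k$ is a polynomial in $1/k$.
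As a subsample of a sample is a sample, the sample's polynomial is unbiased for the
population's at $k=1,\ldots,n$.
So it is unbiased at every $k$, and $k=N$ is their result.
The one argument covers all orders, multivariate and infinite populations, and any polynomial functional.

\section{Introduction}

Let $X_1,X_2,\ldots$ be successive random draws without replacement from a population
$x_1,\ldots,x_N$ in $R^p$, and let $F_k$ be the empirical distribution of $X_1,\ldots,X_k$.
So, $F_N$ is the population distribution.
We also allow $N=\infty$, meaning independent draws from a distribution $F_\infty$.
Given a functional $T$ and a sample of finite size $n \leq N$, we want an unbiased estimate (UE) of $T(F_N)$.
Set
\begin{equation*}
T_{n,N}(F_N) = E\,T(F_n).
\end{equation*}
The {\it inversion principle} of Withers and Nadarajah (2014) is that
\begin{equation}
E\,T_{N,n}(F_n) = T(F_N)
\label{inv}
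\end{equation}
whenever $T$ is a product of moments or cumulants.
Here $n \geq r$, where $r$ is the {\it weight} of $T$, the sum of the orders of its factors.
(In general $T_{N,n}$ has $(n-1)\cdots(n-r+1)$ in its denominator.)

They also state it for matrices.
Let the vectors ${\bf m}$, ${\bm \mu}$, ${\bf K}$ list the products of weight $r$ of noncentral moments,
of means and central moments, and of cumulants.
Their sample versions have expectations
\begin{equation}
{\bf B}(N,n)\,{\bf m}(F_N), \quad {\bf C}(N,n)\,{\bm \mu}(F_N), \quad {\bf D}(N,n)\,{\bf K}(F_N),
\label{mat}
\end{equation}
where the matrices do not depend on $F_N$.
For both univariate and multivariate populations,
\begin{equation}
{\bf B}(N,n)^{-1} = {\bf B}(n,N), \quad
{\bf C}(N,n)^{-1} = {\bf C}(n,N), \quad
{\bf D}(N,n)^{-1} = {\bf D}(n,N).
\label{matinv}
\end{equation}

Their proof, the only one we know of, goes through the averages of monomials over distinct units.
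It converts these symmetric functions to products of power sums, by a matrix tabled for $r \leq 6$
in Stuart and Ord (1987), then rescales and inverts that matrix to factorise ${\bf B}(N,n)$.
A larger matrix is used for the multivariate case.
We need no such conversion.
Instead we let the sample size vary, and show that
\begin{equation}
E\,T_{k,n}(F_n) = T_{k,N}(F_N).
\label{key}
\end{equation}
For $k=1,\ldots,n$ this says only that a sample can be drawn in two stages.
Both sides are polynomials in $1/k$ of degree less than $n$, so it holds for all $k$.
At $k=N$ it is (\ref{inv}).

Section 2 checks that the matrices in (\ref{mat}) exist and are unique, so that (\ref{matinv}) has a meaning.
Section 3 proves (\ref{key}), without using these matrices, and reads off (\ref{inv}) and (\ref{matinv}).
Section 4 writes the UE as a jackknife.
It also shows that a separate assertion of Withers and Nadarajah (2014), on eigenfunctions, needs amending.

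Sukhatme (1944) and Skellam (1949) gave the expectations behind (\ref{mat}).
Dwyer and Tracy (1980) and Tracy and Dwyer (1980) obtained expectations and UEs from
expansions indexed by partitions.
Sch\"afer (2024) treats sampling with replacement by M\"obius inversion.
The ingredients of our proof are classical.
Two stage sampling was applied to moments by Irwin and Kendall (1944),
and (\ref{key}) is an instance of what Tukey (1950) called inheritance on the average.
Sorting a multiple sum by its equal indices is in Hoeffding (1948).
Extrapolation in $1/k$ underlies the jackknife of Quenouille (1956) and Schucany, Gray and Owen (1971).
What we add is that the interchange of $n$ and $N$ is itself such an extrapolation,
and that this is enough to prove the principle.

We write $(k)_j = k(k-1)\cdots(k-j+1)$ and $1/\infty = 0$.
For $\alpha=(a_1,\ldots,a_p)$ a vector of nonnegative integers, $|\alpha| = a_1+\cdots+a_p$,
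$y^\alpha$ is the monomial in $y \in R^p$ with these exponents, and $m_\alpha(F) = \int y^\alpha dF(y)$.

\section{Products of moments and cumulants}

Here, we justify (\ref{mat}) for $r \leq N \leq \infty$ and $1 \leq n \leq N$.
If $N=\infty$, we assume finite $r$th absolute moments.

Fix $\rho$ with $|\rho|=r$.
Let ${\bf m}$ list the products $m_{\alpha_1}\cdots m_{\alpha_q}$, one for each unordered way of
writing $\rho = \alpha_1+\cdots+\alpha_q$ with all $\alpha_i \neq 0$.
For $p=1$ these are indexed by the partitions of the integer $r$.
For $p=r$ and $\rho=(1,\ldots,1)$ they are indexed by the partitions of the set $\{1,\ldots,r\}$,
which gives the multivariate matrices of Withers and Nadarajah (2014).

\medskip
\noindent
{\bf Existence.}
Deleting the last draw gives
\begin{equation*}
m_\alpha(F_{k-1}) = \left\{ k\,m_\alpha(F_k) - X_k^\alpha \right\}/(k-1),
\quad \mbox{and} \quad
E\big(X_k^\beta \mid F_k\big) = m_\beta(F_k).
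\end{equation*}
Multiplying out, $E\{{\bf m}(F_{k-1}) \mid F_k\} = {\bf J}_k\,{\bf m}(F_k)$ for a matrix ${\bf J}_k$ not depending on $F_k$.
So, for finite $N$ we can take ${\bf B}(N,n) = {\bf J}_{n+1}\cdots{\bf J}_N$.
For $N=\infty$, just multiply out the sample moments:
by independence, each $E\,X_{i_1}^{\alpha_1}\cdots X_{i_q}^{\alpha_q}$ is an entry of ${\bf m}(F_\infty)$.

\medskip
\noindent
{\bf Uniqueness.}
The entries of ${\bf m}(F_N)$ are linearly independent functions of the population.
For finite $N$, take a nontrivial linear combination, and in it a product
$m_{\alpha_1}\cdots m_{\alpha_q}$ with the most factors.
As $q \leq r \leq N$, this product contains the monomial $x_1^{\alpha_1}\cdots x_q^{\alpha_q}$.
No other product of $q$ or fewer factors does, so the combination is not identically zero.
The case $N=\infty$ follows, since $F_\infty$ may be the distribution of any population of size $r$.

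\medskip
Define ${\bm \mu}$ and ${\bf K}$ in the same way as ${\bf m}$, taking first order factors to be means.
The central moment or cumulant with index $\alpha$ is $m_\alpha$ plus a combination of
products of two or more moments whose indices sum to $\alpha$.
So, each of ${\bm \mu}$ and ${\bf K}$ has the form ${\bf G}{\bf m}$, where ${\bf G}$ is constant,
and is triangular with unit diagonal when products are ordered by their number of factors.
Hence ${\bf C}$ and ${\bf D}$ also exist and are unique, and each has the form ${\bf G}{\bf B}{\bf G}^{-1}$.

\section{Proof of the inversion principles}

Here, we prove (\ref{key}) for any {\it polynomial functional}
\begin{equation}
T(F) = \int \cdots \int h(y_1,\ldots,y_d)\,dF(y_1)\cdots dF(y_d).
\label{poly}
\end{equation}
If $N=\infty$, we assume that each $h(X_{i_1},\ldots,X_{i_d})$ has a finite mean.
A product of $q$ noncentral moments has this form with $d=q$.
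Since $h$ need not depend on all its arguments, any product of weight $r$ of moments,
central moments or cumulants has this form with $d=r$.

\begin{lemma}
Let $d \leq N \leq \infty$.
As a function of the sample size $k$, $E\,T(F_k)$ is a polynomial in $1/k$ of degree less than $d$.
Its value at $k=N$ is $T(F_N)$.
\end{lemma}

\noindent
{\bf PROOF.}
We have
\begin{equation*}
T(F_k) = k^{-d} \sum_{i_1,\ldots,i_d=1}^k h(X_{i_1},\ldots,X_{i_d}).
\end{equation*}
The draws are exchangeable, so the mean of a term depends only on which of its indices are equal.
A pattern with $j$ distinct indices occurs $(k)_j$ times, and for $1 \leq j \leq d$,
$(k)_j/k^d$ is a polynomial in $1/k$ of degree less than $d$.
For finite $N$, a sample of size $N$ is the whole population.
For $N=\infty$, only $j=d$ contributes at $1/k=0$, giving $E\,h(X_1,\ldots,X_d) = T(F_\infty)$.
$\Box$

\medskip
This polynomial is determined by its values at $k=1,\ldots,d$.
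We denote it by $T_{k,N}(F_N)$, whether or not $k \leq N$.
Regarding a sample of size $n \geq d$ as a population defines $T_{k,n}(F_n)$, and in particular $T_{N,n}(F_n)$.

\begin{theorem}
Let $T$ have the form (\ref{poly}), and let $d \leq n \leq N \leq \infty$ with $n$ finite.
Then (\ref{key}) holds for all $k$.
In particular, $E\,T_{N,n}(F_n) = T(F_N)$.
\end{theorem}

\noindent
{\bf PROOF.}
Given $F_n$, the values $X_1,\ldots,X_n$ are in random order,
so the first $k$ of them are a sample without replacement from all $n$.
That is,
\begin{equation*}
T_{k,n}(F_n) = E\left\{ T(F_k) \mid F_n \right\} \mbox{ for } k=1,\ldots,n.
\end{equation*}
Taking expectations gives (\ref{key}) for these $n$ values of $k$.
By Lemma 3.1, both sides of (\ref{key}) are polynomials in $1/k$ of degree less than $d \leq n$.
So, they are the same polynomial.
Now put $k=N$.
$\Box$

\medskip
This proves (\ref{inv}).
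For (\ref{matinv}), apply the theorem to the entries of ${\bf m}$, with $d=r$.
Interpolate ${\bf B}(N,1),\ldots,{\bf B}(N,r)$ by a matrix polynomial in $1/k$ of degree less than $r$.
By Lemma 3.1, it maps ${\bf m}(F_N)$ to ${\bf m}_{k,N}(F_N)$ for every $k$.
By uniqueness it equals ${\bf B}(N,k)$ at every sample size $k \leq N$, so we keep that name for it.
The theorem now reads
\begin{equation*}
{\bf B}(n,k)\,{\bf B}(N,n)\,{\bf m}(F_N) = {\bf B}(N,k)\,{\bf m}(F_N),
\end{equation*}
and at $k=N$ the right hand side is ${\bf m}(F_N)$.
By linear independence,
\begin{equation}
{\bf B}(n,k)\,{\bf B}(N,n) = {\bf B}(N,k), \qquad {\bf B}(n,N)\,{\bf B}(N,n) = {\bf I}.
\label{comp}
\end{equation}
The same then holds for ${\bf G}{\bf B}{\bf G}^{-1}$.
This proves (\ref{matinv}), univariate and multivariate, for $r \leq n \leq N \leq \infty$.

\begin{note}
{\rm
Our ${\bf B}(n,N)$ is what one gets by literally exchanging the symbols $n$ and $N$ in any rational formula
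for ${\bf B}(N,n)$, such as Skellam's.
For, (\ref{comp}) with $n=r$ gives ${\bf B}(N,k) = {\bf B}(r,k)\,{\bf B}(r,N)^{-1}$,
which is rational in $1/N$ and $1/k$, and a rational function is determined by its values at the
integer pairs $r \leq k \leq N$.
For a product of $q<r$ noncentral moments, Theorem 3.1 needs only $n \geq q$.
The same identification applies there, on keeping in ${\bf m}$ only the products of at most $q$ factors and taking $d=q$.
}
\end{note}

\begin{note}
{\rm
Label a product $+$ if it has a first order factor, and $-$ otherwise.
The construction in Section 2 only merges factors, so ${\bf B}_{-+} = {\bf 0}$.
Centring the population makes ${\bm \mu}_+$ vanish, and changes neither ${\bm \mu}_-$ nor its sample version.
So, $E\,{\bm \mu}_-(F_n) = {\bf C}_{--}\,{\bm \mu}_-(F_N)$, and ${\bf C}_{-+} = {\bf 0}$ by uniqueness.
Likewise ${\bf D}_{-+} = {\bf 0}$.
By interpolation these blocks vanish for all $k$.
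So, (\ref{matinv}) also holds for ${\bf B}_{--}$, ${\bf C}_{--}$ and ${\bf D}_{--}$,
as in Withers and Nadarajah (2014).
}
\end{note}

\section{The jackknife and eigenfunctions}

Here, we give two by-products of the proof.
For $k \leq n$, $T_{k,n}(F_n)$ is the average of $T$ over all subsamples of size $k$, say $\overline{T}_k$.
So, by Lagrange interpolation, for any set $S$ of $d$ sizes from $\{1,\ldots,n\}$ the UE is
\begin{equation}
T_{N,n}(F_n) = \sum_{k \in S} \overline{T}_k \prod_{l \in S,\ l \neq k} \frac{k\,(N-l)}{N\,(k-l)}.
\label{jack}
\end{equation}
The weights are the same for all $T$ of the form (\ref{poly}).
For $N=\infty$ and $S=\{n-d+1,\ldots,n\}$, this is the higher order jackknife of Schucany, Gray and Owen (1971).

\begin{example}
For $d=2$ and $S=\{n-1,n\}$, (\ref{jack}) becomes
\begin{equation*}
T(F_n) + (n-1)(1-n/N)\left\{ T(F_n) - \overline{T}_{n-1} \right\}.
\end{equation*}
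This is Quenouille's estimate with a finite population correction: compare Chapter 6 of Cochran (1977).
\end{example}

Call $T$ an {\it eigenfunction} if $E\,T(F_n) = \lambda_{n,N}\,T(F_N)$ with $\lambda_{n,N}$ not depending on $F_N$.

\begin{example}
Suppose that $T$ of (\ref{poly}) vanishes on all distributions supported on fewer than $d$ points, and that $N \geq d$.
Then the polynomial of Lemma 3.1 is zero at $k=1,\ldots,d-1$ and equals $T(F_N)$ at $k=N$.
So, $T$ is an eigenfunction with
\begin{equation}
\lambda_{n,N} = \prod_{i=1}^{d-1} \frac{1-i/n}{1-i/N}.
\label{eig}
\end{equation}
For $d=2$ and $d=3$ this gives the expectations of the second and third sample central moments with no further calculation.

For $p=1$ and any $d$ we can take $h = \prod_{i<j}(y_i-y_j)^2$.
Then $T(F_N)>0$ if the population has at least $d$ distinct values.
Section 8 of Withers and Nadarajah (2014) asserts that every eigenfunction has eigenvalue (\ref{eig}) with $d=1$, $2$ or $3$.
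Taking $d=4 \leq n < N$ gives a strictly smaller eigenvalue, so that assertion does not hold as stated.
Their inversion principle does not depend on it.
\end{example}

\end{document}
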